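\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Mixing for Vertex-Labeled Configuration Models]{Quasi-Polynomial Mixing for Vertex-Labeled Configuration Models of Uniform and Near-Uniform Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

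\begin{abstract}
The vertex-labeled configuration model is the uniform distribution on hypergraphs with given node degrees and edge dimensions, with parallel edges allowed.
It is sampled by Chodrow's pairwise reshuffle chain with a Metropolis correction.
We prove that on $n$ nodes and $m$ edges this chain has relaxation time at most $\exp(C(w+\log 2mn)^C)$, where $w$ is the difference between the largest and smallest edge dimensions and $C$ is an absolute constant.
No assumption is made on the degrees.
The chain therefore mixes in quasi-polynomial time on $k$-uniform hypergraphs, for every $k$ and every degree sequence, and more generally whenever the dimensions differ by a polylogarithmic amount.
The proof combines a local limit theorem for randomly weighted hypergraphs with optimal transport and a self-reduction that removes atypical states.
Polynomial mixing for all degrees, and the case of widely varying dimensions, are not settled here.
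\end{abstract}

\maketitle

A null model is useful only if one can draw samples from it.
Chodrow \cite{Chodrow} introduced two null models for hypergraphs with fixed degrees and edge dimensions, and gave a Markov chain for each.
The stub-labeled model is equivalent to a uniformly random bipartite graph with given degrees.
The vertex-labeled model gives every hypergraph the same probability.
He argued that the second is the appropriate null for many data sets, and showed that the two can support opposite conclusions.
He left open how long either chain must run.

For the stub-labeled chain, a polynomial bound now follows from work of Fu, Qin, and Wang \cite{FQW}.
That bound does not transfer to the vertex-labeled chain.
The likelihood ratio between the models is a product of factorials of edge multiplicities, so the models can be nearly mutually singular when the data are dense or contain hubs.
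These are the cases in which the choice of labeling matters.

In this article we bound the mixing time of the vertex-labeled chain for \emph{every} degree sequence and every starting state.
The bound is quasi-polynomial provided that the edge dimensions lie in a window of polylogarithmic width.
The window may be located anywhere, so edges may be arbitrarily large.
A node may belong to almost every edge, and a single edge may be repeated a number of times proportional to $m$.

\subsection*{Outline}
Section~\ref{sec:review} reviews earlier work.
Section~\ref{sec:model} defines the chain, states the main theorem, and encodes hypergraphs as lattice points.
In Section~\ref{sec:weights} we write the uniform distribution as a mixture of weighted models, and describe the typical weights.
Section~\ref{sec:llt} estimates the partition function for such weights.
Section~\ref{sec:mixing} turns this estimate into a spectral gap.
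We end with open questions in Section~\ref{sec:discussion}.

\section{Matrices, Tables, and Hypergraphs}\label{sec:review}

The distinction between stub- and vertex-labeling was emphasized for graphs by Fosdick et al.\ \cite{Fosdick}.
It was extended to hypergraphs in \cite{Chodrow} and to directed hypergraphs in \cite{KS}.
Landry, Luo, and Chodrow \cite{LLC} give empirical burn-in rules for the stub-labeled model.

Kannan, Tetali, and Vempala \cite{KTV} conjectured rapid mixing for swaps on binary matrices with arbitrary margins.
This was proved in \cite{FQW}, and the version for simple graphs is proved in the preprint \cite{OAI1}.
The preprint \cite{OAI2} gives a polynomial-time sampler for two-way contingency tables with arbitrary margins.
In these problems each variable enters two constraints, whereas the multiplicity of a $k$-edge enters $k$ of them.
The difference is substantial: without parallel edges, even recognizing the degree sequences of $3$-uniform hypergraphs is NP-complete \cite{Deza}.
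Dyer et al.\ \cite{Dyer} sample simple uniform hypergraphs by rejection, under conditions that make parallel edges rare.
We know of no published subexponential mixing bound for the vertex-labeled chain that covers all degree sequences, for any $k\ge3$.

Our method is closest to work of Barvinok and coauthors.
The idea of expressing a count of tables through exponential random weights, and comparing the integrand with a log-concave function, comes from \cite{Barvinok}.
Barvinok, Luria, Samorodnitsky, and Yong \cite{BLSY} used it to count two-way tables with smooth margins in quasi-polynomial time.
Barvinok and Samorodnitsky \cite{BS} showed that scaling approximates the weighted number of perfect matchings in a complete $k$-uniform hypergraph, when $k$ is fixed and all weights lie within a constant factor.
Our Theorem~\ref{thm:llt} is an estimate of that kind for growing dimensions, arbitrary degrees, and weights on many scales.

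\section{The Model and Its Markov Chain}\label{sec:model}

A hypergraph is a multiset of $m\ge2$ subsets, called edges, of a set of $n$ nodes.
The dimension of an edge is its cardinality.
Let $\HH=\HH_{\mathbf d,\mathbf k}$ be the set of hypergraphs with degree sequence $\mathbf d$ and multiset of dimensions $\mathbf k$.
The pair $(\mathbf d,\mathbf k)$ is \emph{configurable} if $\HH\neq\emptyset$.
The vertex-labeled model $\eta_{\mathbf d,\mathbf k}$ is the uniform distribution on $\HH$.
We write $m_\Delta$ for the multiplicity of an edge $\Delta$, and put $w=k_{\max}-k_{\min}$.

\begin{dfn}[Reshuffle Chain]\label{def:chain}
Choose two of the $m$ edges, $\Delta$ and $\Gamma$, uniformly at random.
Keep $\Delta\cap\Gamma$ in both, and redistribute $\Delta\triangle\Gamma$ between them uniformly, preserving their dimensions.
Accept the result with probability $1/(m_\Delta m_\Gamma)$.
\end{dfn}

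The acceptance rule printed in the arXiv version of \cite{Chodrow} has a further factor $2^{|\Delta\cap\Gamma|}$.
This factor is the same for a move and its reverse, and we omit it so that the rule is always a probability.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every configurable $(\mathbf d,\mathbf k)$, the chain of Definition~\ref{def:chain} has relaxation time at most
\[
T=\exp\big(C(w+\log 2mn)^C\big).
\]
From any initial state, it is within total variation distance $\epsilon$ of $\eta_{\mathbf d,\mathbf k}$ after $\lceil T(mn+\log(1/\epsilon))\rceil$ steps.
In particular, mixing is quasi-polynomial in $mn$ whenever $w\le(\log 2mn)^{O(1)}$, which includes all uniform hypergraphs.
\end{thm}

A \emph{fiber} is a nonempty set consisting of all $H\in\HH$ that contain a given multiset of $m-2$ \emph{fixed} edges.
We index fibers by these multisets.
Each $H$ lies in at most $\binom m2$ fibers.
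For each of them with more than one member, the chain moves to a uniform member of that fiber with probability $\binom m2^{-1}$.
The kernel is therefore symmetric and positive semidefinite.
For a finite set $X$, let $f_X$ be the mean of $f$ on $X$, and put
\[
V_X(f)=\sum_{x\in X}(f(x)-f_X)^2,\qquad \DD(f)=\sum_{\text{fibers }F}V_F(f).
\]
The relaxation time is $\binom m2\sup_f V_\HH(f)/\DD(f)$.
Since $|\HH|\le2^{mn}$, it suffices to bound this quantity.

\subsection{Cells}
Throughout the paper,
\[
J=\lceil100(w+\log2mn)\rceil,\qquad \ell=2J+w,\qquad \varepsilon=\frac1{100\ell}.
\]
Let $G$ be a set of $k_{\min}$ nodes of largest degree.
The \emph{holes} of an edge $\Delta$ are the nodes of $G\setminus\Delta$.

\begin{dfn}[Cell]
An edge $\Delta$ is \emph{admissible} if $k_{\min}\le|\Delta|\le k_{\max}$ and it has at most $J$ holes.
Its \emph{cell} is $e=\Delta\triangle G$.
The \emph{type} of $e$ is $(|e\cap G|,|e\setminus G|)$.
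\end{dfn}

Cells have at most $\ell$ nodes, so the set $\CC$ of cells has size at most $e^{\ell^2}$.
We work only with admissible edges until Section~\ref{sec:end}.

Let $a_e$ be the indicator vector of $e$, followed by a unit vector recording the dimension of the corresponding edge.
Let $A$ be the matrix with columns $a_e$.
Admissible hypergraphs with given degrees and dimensions then form a set
\[
\Omega_b=\{x\in\mathbb Z_{\ge0}^{\CC}:Ax=b\}.
\]
We write $b_v$ for the coordinate of $b$ at node $v$, and $|b|$ for the number of edges.
We call $b$ \emph{feasible} if $\Omega_b\ne\emptyset$ and $|b|\le m$.
Unmarked norms are $1$-norms.

\begin{lm}[Repair]\label{lm:repair}
Suppose that $\Omega_b\neq\emptyset$.
For every $x\in\mathbb Z_{\ge0}^\CC$ there is $x^*\in\Omega_b$ with $\|x-x^*\|\le\ell^3\|Ax-b\|$.
For real $x\ge0$, the same holds with a real $x^*\ge0$ satisfying $Ax^*=b$.
\end{lm}

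\begin{proof}
First add or delete at most $\|Ax-b\|$ edges to correct the number of each dimension.
The total degree error is then at most $\ell\|Ax-b\|$.
It suffices to show that a nonzero error can be reduced by two by altering at most $\ell+1$ edges.

Draw an arc $u\to v$ if some current edge contains $u$, misses $v$, and stays admissible when $u$ is replaced by $v$.
Let $X$ be the set reachable from the nodes of excess degree.
The admissible edges of one dimension are the bases of a matroid, and no single exchange lowers $|\Delta\cap X|$ for a current edge $\Delta$.
So each current edge minimizes $|\Delta\cap X|$ among admissible edges of its dimension.
The total degree of $X$ is therefore at most its target, and $X$ contains a deficient node.

Take a shortest path $v_0,\dots,v_t$ from an excess node to a deficient one, with $\Delta_i$ witnessing $v_{i-1}\to v_i$.
If $v_{i-1}\notin G$, any replacement of it is admissible, so $\Delta_i$ contains $v_j$ for all $j>i$.
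Hence at most $J+w+1$ path nodes lie outside $G$.
If $v_i\in G$, it can replace any node, so $\Delta_i$ misses $v_j$ for all $j<i-1$.
Hence at most $J+1$ path nodes lie in $G$, and $t\le\ell+1$.

Perform all $t$ exchanges.
Suppose that one edge is used at steps $i<j$.
Since $v_{i-1}\to v_j$ is not an arc, this edge has $J$ holes, $v_{i-1}\in G$, and $v_j\notin G$.
Then $v_i\in G$ and $v_{j-1}\notin G$, so both exchanges preserve the number of holes.
All edges thus remain admissible.

For real $x$, apply the result to $\lfloor qx\rfloor$ and $qb$, divide by $q$, and take a subsequential limit as $q\to\infty$.
\end{proof}

Call $e$ \emph{usable} for $b$ if some $x\in\Omega_b$ has $x_e\ge1$.
Lemma~\ref{lm:repair} with target $b-a_e$ shows that
\begin{equation}\label{eq:usable}
\text{if $e$ is usable, every $x\in\Omega_b$ is within distance $\ell^5$ of some $x'\in\Omega_b$ with $x'_e\ge1$.}
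\end{equation}
There are at most $e^{2\ell^2R}$ vectors in $\mathbb Z^\CC$ of norm at most $R$.
So a usable cell occurs in at least a fraction $e^{-\ell^8}$ of $\Omega_b$.

\subsection{Faces and Cubes}
A \emph{face} is a set $\{e:\beta\cdot a_e=0\}$, where $\beta\cdot a_e\ge0$ for all $e\in\CC$.
Faces correspond to the faces of the cone generated by the $a_e$.
Let $\cl(\cA)$ be the smallest face containing $\cA\subseteq\CC$.

A \emph{cube} is a nonempty set consisting of all cells $e$ of one type with $S\subseteq e\subseteq S\cup U$.
We always take $S$ to be the intersection of these cells, and $U$ the rest of their union.
The sets $U\cap G$ and $U\setminus G$ are the \emph{pools} of the cube.
A nonempty intersection of cubes is a cube.
The cells of one type in a face, if there are any, form a cube, since they are the minimizers of $\sum_{v\in e}\beta_v$ in that type.
If a face contains a cube, then $\beta$ is constant on each pool.
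Nodes of one pool can then be exchanged for each other in any cell of the face.

\begin{lm}\label{lm:create}
If $e\in\cl(\cA)\setminus\cA$, there is $z\in\mathbb Z^\CC$ with $Az=0$, $\|z\|\le\ell^5$, $z_e\ge1$, and $z\ge0$ outside $\cA$.
In particular, $e\in\cl(\cA')$ for some $\cA'\subseteq\cA$ of size at most $\ell^5$.
\end{lm}

\begin{proof}
The vector $A\one_\cA$ lies in the relative interior of the cone generated by $\cl(\cA)$.
It is therefore a positive rational combination of all these generators.
For a suitable integer $q$, the cell $e$ is usable for $Ax$, where $x=q\one_\cA$.
Take $z=x'-x$ in \eqref{eq:usable}, and let $\cA'$ be the set where $z<0$.
\end{proof}

\section{Random Weights}\label{sec:weights}

Fix a feasible $b$.
Draw $x$ uniformly from $\Omega_b$, and then draw independent weights $\xi_e\sim\mathrm{Gamma}(x_e+1)$.
The density of $\xi$ and the conditional law of $x$ given $\xi$ are
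\begin{equation}\label{eq:joint}
\varphi(\xi)=\frac{e^{-\sum_e\xi_e}Z_b(\xi)}{|\Omega_b|},\qquad
\pi_{b,\xi}(x)=\frac1{Z_b(\xi)}\prod_e\frac{\xi_e^{x_e}}{x_e!},\qquad
Z_b(\xi)=\sum_{x\in\Omega_b}\prod_e\frac{\xi_e^{x_e}}{x_e!}.
\end{equation}
The weights may occupy many scales.
We show that, apart from a sparse set of cells, they are comparable to a short combination of cubes.

\begin{dfn}[Regular Weights]
A vector $\xi\in[e^{-L},e^L]^\CC$ is \emph{$(L,\varepsilon')$-regular} if $\xi\le\zeta$ for some positive combination $\zeta$ of at most $L$ indicators of cubes, and the set $\cB=\{e:\xi_e<\zeta_e/L\}$ has the following property.
For every node set $S$, and all independent random nodes $u,v$ whose laws have atoms at most $1/L$,
\[
\PP\big(u\ne v,\ \ u,v\notin S,\ \ S\cup\{u,v\}\in\cB\big)\le\varepsilon'.
\]
\end{dfn}

Two facts follow directly.
A convex combination of two $(L,\varepsilon/2)$-regular vectors is $(2L,\varepsilon)$-regular.
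Multiplying the entries of an $(L,\varepsilon)$-regular vector by factors in $[e^{-1},e]$ gives an $(8L,\varepsilon)$-regular vector.

\begin{prop}\label{prop:typical}
There is $L_0$ with $\ell\le L_0\le\ell^{O(1)}$ such that, for every feasible $b$, the vector $\xi$ is $(L_0,\varepsilon/2)$-regular with probability at least $1-e^{-\ell^9}$.
\end{prop}

\begin{proof}
Put $\cF_0=\CC$, and $\cF_i=\cl\{e:x_e\ge2^i\}$ for $1\le i\le\log_2m$.
The \emph{level} of $e$ is $M(e)=\max\{2^i:e\in\cF_i\}$.
Thus $x_e+1\le2M(e)$.
Set
\[
s=2\ell^{18},\qquad\alpha=\frac1{1000\ell},\qquad q=\Big\lceil\frac{\alpha s^2}{18\ell^6}\Big\rceil\ge s\ell^9,\qquad\gamma=\frac1{3s^2q\ell^5}.
\]
Call $e$ \emph{low} if $x_e+1\le\gamma M(e)$, and \emph{unlucky} if $\xi_e\le\gamma(x_e+1)$.

For $Y\sim\mathrm{Gamma}(k)$ with integer $k\ge1$, we have $\PP(Y\le tk)\le et$ and $\PP(Y\ge tk)\le2e^{-t/2}$.
So, except with probability $\frac12e^{-\ell^9}$, every cell satisfies $e^{-\ell^{10}}\le\xi_e\le\ell^{10}(x_e+1)$.
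In that case $\xi\le\zeta$, where
\[
\zeta=2\ell^{10}\sum_i2^i\one_{\cF_i}.
\]
This is a combination of at most $\ell^3$ cubes, and $\zeta_e\le4\ell^{10}M(e)$.
If $L_0\ge4\ell^{10}/\gamma^2$, every cell of $\cB$ is low or unlucky.

Fix node sets $S,W$ with $|S|\le\ell$ and $|W|\le s$.
Consider the cells $S\cup\{u,v\}$ with $u,v$ distinct in $W\setminus S$.
The probability that at least $\alpha s^2/2$ of them are unlucky is at most $(2e^2\gamma/\alpha)^{\alpha s^2/2}\le e^{-q}$.

Suppose that at least $\alpha s^2/2$ are low.
Then at least $\alpha s^2/(6\ell)$ low cells share a level $M\ge1/\gamma$ and a type.
Some subfamily of at most $s+3$ has the same union and intersection, so any face containing the subfamily contains them all.
By Lemma~\ref{lm:create}, they all lie in $\cl(\cA)\setminus\cA$ for a set $\cA$ of at most $2s\ell^5$ cells on which $x\ge M$.
Let $z^e$ be the vector of that lemma, chosen as a function of $(\cA,e)$ alone.
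Each $z^e$ has at most $\ell^5$ nonzero entries.
By Tur\'an's theorem, we can select a set $I$ of $q$ of these low cells such that $z^e_f=0$ for distinct $e,f\in I$.

Now fix $(M,\cA,I)$.
Let $X$ be the set of $x\in\Omega_b$ with $x\ge M$ on $\cA$ and $x+1\le\gamma M$ on $I$.
For $x\in X$ and integers $0\le t_e\le M/(q\ell^5)$, the vector $x+\sum_{e\in I}t_ez^e$ lies in $\Omega_b$.
Together with $(x_e)_{e\in I}$, it determines $t$ and $x$.
Hence
\[
|X|\,\big(M/(q\ell^5)\big)^q\le|\Omega_b|\,(\gamma M)^q.
\]
There are at most $e^{s\ell^8}$ choices of $(S,W,M,\cA)$, and then at most $s^{2q}$ choices of $I$.
So, except with probability $2e^{s\ell^8-q}\le\frac12e^{-\ell^9}$, every pair $(S,W)$ has at most $\alpha s^2$ low or unlucky cells.

Finally, given $u,v$ as in the definition, let $W$ consist of $s/2$ independent copies of each.
The copies are distinct except with probability $s^2/L_0$.
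Averaging over the $s^2/4$ pairs bounds the probability in the definition by $4\alpha+s^2/L_0$.
This is at most $\varepsilon/2$ when $L_0$ is a large enough power of $\ell$.
\end{proof}

\section{A Local Limit Theorem}\label{sec:llt}

Define
\[
\Psi_b(\xi)=\max_{p\ge0,\ Ap=b}\ \sum_ep_e\Big(1+\log\frac{\xi_e}{p_e}\Big),\qquad
\Pi_b=\prod_{\text{nodes }v}\frac{b_v^{b_v}e^{-b_v}}{b_v!}.
\]
The objective is jointly concave in $(p,\xi)$, so $\Psi_b$ is concave.
From now on $L\ge\ell$, and $\poly$ denotes a nonnegative quantity bounded by $L^{O(1)}$, with an absolute exponent that may change between occurrences.

\begin{thm}\label{thm:llt}
If $b$ is feasible and $\xi$ is $(L,\varepsilon)$-regular, then
\[
\big|\log Z_b(\xi)-\Psi_b(\xi)-\log\Pi_b\big|\le\poly.
\]
\end{thm}

The proof occupies this section.
Let $p$ be the maximizer.
Its support $\cF$ is the smallest face whose cone contains $b$.
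By Lagrange multipliers, $p_e=\xi_ee^{\theta\cdot a_e}$ on $\cF$ for some $\theta$.
If $X$ has independent $\mathrm{Poisson}(p_e)$ entries, then $Z_b(\xi)=e^{\Psi_b(\xi)}\PP(AX=b)$.
We must therefore show that
\begin{equation}\label{eq:goal}
e^{-\poly}\,\Pi_b\le\PP(AX=b)\le e^{\poly}\,\Pi_b.
\end{equation}

We first note that
\begin{equation}\label{eq:pmin}
p_e\ge e^{-\poly}\quad\text{for every usable }e.
\end{equation}
Indeed, Lemma~\ref{lm:repair} gives $p^*\ge0$ with $Ap^*=b$, $p_e^*\ge1$, and $\|p^*-p\|\le\ell^5$.
Then $\sum_{f\in\cF}(p^*_f-p_f)\log(p_f/\xi_f)=0$.
Each summand is at most $(L+2\ell^2)(|p_f^*-p_f|+e^{-2\ell^2})$, as one sees by treating $p_f<e^{-2\ell^2}$ separately.
So $(p_e^*-p_e)\log(\xi_e/p_e)\le\poly$, which gives \eqref{eq:pmin}.

\subsection{Blocks}
Write the restriction of $\zeta$ to $\cF$ as $\sum_ic_i\one_{C_i}$, with at most $L$ cubes $C_i\subseteq\cF$.
Put $\omega=\xi/\zeta\le1$ and $\lambda_v=e^{\theta_v}$.
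Then $p$ is a sum of measures, the $i$th of which is proportional to $\omega_e\prod_{v\in e}\lambda_v$ on $C_i$.

We will choose a set $D$ of \emph{heavy} nodes, and call the other nodes \emph{light}.
Initially $D$ contains the intersection $S$ of each $C_i$, and the $\ell$ nodes of largest $\lambda$ in each pool (or the whole pool, if it is smaller).
On the light part of a pool, $\lambda$ varies by a factor of at most $e^{\poly}$.
To see this, let $v$ be a light node of the pool.
Then $b_v\ge1$, so some $f\ni v$ has $p_f\ge e^{-\ell^2}$.
One of the top $\ell$ nodes $u$ of the pool is not in $f$.
The cell $f-v+u$ lies in $\cF$ and has mass at most $m$, so $\lambda_u/\lambda_v\le me^{\ell^2+2L}$.

A \emph{block} $t$ consists of the cells of one $C_i$ with a prescribed number of light nodes in each pool.
There are $\poly$ blocks.
Let $r=r_t$ be the number of light nodes per cell, and let $N_t$ be the mass of the block under the $i$th measure.
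We represent a cell by a \emph{tuple} $y=(y_0,y_1,\dots,y_r)$.
The \emph{pattern} $y_0$ is its set of heavy nodes, and the other coordinates list its light nodes, pool by pool.
The mass of a cell is divided equally among its representations.

Let $\rho_0$ be the law on the patterns of the block proportional to $\prod_{v\in y_0}\lambda_v$.
For $j\ge1$, let $\rho_j$ be the law proportional to $\lambda$ on the light part of the appropriate pool.
Set $\omega(y)=0$ when $y$ repeats a node.
With expectations taken under $\bigotimes_j\rho_j$, the mass of $y$ is
\begin{equation}\label{eq:block}
p(y)=N_t\,g(y)\prod_{j=0}^r\rho_j(y_j),\qquad g=\omega/\E\omega.
\end{equation}
Put $g_j(z)=\E[g\mid y_j=z]$.
A tuple is \emph{bad} if it repeats a node or represents a cell of $\cB$.
Let $\delta=L^{-5}$.

\begin{lm}\label{lm:blocks}
One can choose $D$ with $|D|\le\poly$ so that every block with $r\ge2$ has the following properties.
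The laws $\rho_1,\dots,\rho_r$ have atoms at most $2\delta$, and $\PP(\mathrm{bad}\mid y_j=z)\le4\varepsilon$ for all $j\ge0$ and all $z$.
Consequently $g\le2L$, $g\ge1/L$ off bad tuples, and $1/(2L)\le g_j\le2L$.
\end{lm}

\begin{proof}
Repeat the following two steps.
First, while the law on some pool has an atom above $\delta$, make that node heavy.
Second, make heavy all nodes $v$ such that $\PP(\mathrm{bad}\mid y_j=v)>3\varepsilon$ for some $j\geq1$ in some block with $r\ge2$.
Stop when the second step changes no normalizing constant of a law $\rho_j$, $j\ge0$, by a factor exceeding $1+\delta$.

The second step finds fewer than $1/\delta$ nodes for each block and each $j$.
Otherwise, replace $\rho_j$ by the uniform law on these nodes.
A repeated node then has probability at most $\ell^2\delta\le\varepsilon$.
Conditioning on all coordinates except $y_j$ and one other light node, regularity bounds the remaining bad probability by $\varepsilon$.
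This contradicts the choice of the nodes.

The normalizing constants change monotonically.
That of a pattern law varies by a factor of at most $e^{\ell^2}$, because its heaviest pattern is present from the start.
That of a pool varies by a factor of at most $e^{\poly}$ before its light part becomes empty.
The procedure therefore stops after $\poly$ changes.

The last step moves each law by at most $\delta$ in total variation.
So for $j\ge1$ the conditional bad probability is at most $3\varepsilon+\ell\delta\le4\varepsilon$.
For $j=0$ it is at most $\varepsilon+2\ell^2\delta\le4\varepsilon$, by regularity.
The bounds on $g$ follow from $1/(2L)\le\E\omega\le1$.
\end{proof}

Give each light node $v$ a set of $b_v$ stubs, and let $N=\sum_tr_tN_t$ be the number of stubs.
From now on the light coordinates of a tuple are stubs, with $\rho_j(v)$ divided equally among the stubs of $v$.
Tuples of different blocks are regarded as distinct.
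Equation \eqref{eq:block} still holds, and the tuples containing any one stub have total mass one.
In particular, for $r\ge2$ and $j\ge1$,
\begin{equation}\label{eq:atoms}
\rho_j(u)\le\min(2\delta,\,2L/N_t).
\end{equation}
We realize $X$ as the projection of a Poisson process $\tilde X$ of tuples with intensity $p(y)$.
Given $X$, each occurrence of a light node receives an independent uniform stub.
If the light degrees of $X$ are correct, the chance that $\tilde X$ covers every stub exactly once is
\begin{equation}\label{eq:stubs}
\prod_{v\notin D}\frac{b_v!}{b_v^{b_v}}=\frac{e^{-N\pm\poly}}{\Pi_b}.
\end{equation}

\subsection{The Upper Bound}
By \eqref{eq:stubs}, it suffices to show that $\tilde X$ is an exact cover with probability at most $e^{-N+\poly}$.
We use a continuous-time form of the entropy method; compare \cite{LL}.
Blocks with $r=0$ play no role and are omitted here.

Put $s_t=\ell^3\min(2\delta,2L/N_t)\le2/\ell^2$, and define
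\[
c_t(\tau)=\frac1\tau\Big(\frac{e^{s_t}}{\max(\tau,s_t)}\Big)^{r_t-1},\qquad\text{so that}\qquad\int_0^1\log c_t(\tau)\,d\tau=r_t.
\]
Let time $\tau$ run from $1$ down to $0$.
Select each tuple $y$ of block $t$ at rate $p(y)c_t(\tau)$, as long as none of its stubs has been used.
For an exact cover $M$, Jensen's inequality shows that this process selects exactly $M$ with probability at least
\[
\prod_{y\in M}p(y)\cdot\exp\Big(N-\E\int_0^1W(\tau)\,d\tau\Big).
\]
Here the members of $M$ are selected at independent uniform times, and $W(\tau)$ is the resulting total rate.

If a tuple $y$ meets $r-\kappa(y)$ members of $M$, it is available at time $\tau$ with probability $\tau^{r-\kappa(y)}$.
A block with $r=1$ therefore contributes $N_t$ to $\E W(\tau)$.
Let $r\ge2$, and put $\bar\tau=\max(\tau,s_t)$.
By \eqref{eq:atoms}, each successive coordinate of $y\sim\bigotimes_j\rho_j$ falls in a member of $M$ already met with probability at most $s_t/\ell$.
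So $\E\bar\tau^{-\kappa}\le1+2s_t/\bar\tau$.
Since $\kappa\le r-1$ and $g\le2L$, the block contributes at most
\[
N_te^{(r-1)s_t}\,\E[g\bar\tau^{-\kappa}]\le N_t(1+2\ell s_t)(1+4Ls_t/\bar\tau).
\]
Both $N_ts_t$ and $\log(1/s_t)$ are at most $\poly$, so this integrates to at most $N_t+\poly$.
The selection probabilities sum to at most one.
Hence
\[
\PP(\tilde X\text{ is an exact cover})=e^{-\sum_tN_t}\sum_M\prod_{y\in M}p(y)\le e^{-N+\poly}.
\]

\subsection{The Lower Bound}
We build a nearly exact cover at random, and then repair it.

\emph{Step 1: independent choices.}
Each stub $u$ independently makes one choice.
It picks a tuple $y\ni u$ having $r=1$ with probability $p(y)$.
It picks a \emph{slot} $(t,j)$, where $r_t\ge2$ and $j\ge1$, with probability $N_tg_j(u)\rho_j(u)$.
These probabilities sum to one.
In addition, each block with $r\ne1$ receives $\lfloor N_t\rfloor$ numbered \emph{tokens}, which carry independent patterns of law $g_0\rho_0$.

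Consider the number of stubs in each slot, the number of chosen tuples in each block with $r=1$, and the number of occurrences of each heavy node in tokens and chosen tuples.
These counts form a sum of independent vectors of dimension and norm $\poly$.
By Lemma~\ref{lm:ball} in the appendix, there is $Q=\poly$, $Q\ge1$, such that with probability at least $e^{-Q}$ every count is within $Q$ of its mean.
We continue only on this event.

\emph{Step 2: greedy matching.}
Let $N_0=\poly$ be a large integer, which will be chosen last.
Treat in turn each block with $r\ge2$ and $N_t\ge2N_0$.
Let $X_0$ be its set of unused tokens, and $X_j$ the set of unused stubs in slot $(t,j)$.
We repeatedly remove one tuple from $X_0\times\dots\times X_r$, until $N_0$ tokens remain.
Write $n_j=|X_j|$ and $\nu=n_0$, so that $|n_j-\nu|\le Q+1$.
Define the measures
\begin{equation}\label{eq:sigma}
\sigma_j=\frac1{n_j}\sum_{z\in X_j}\frac{\one_z}{g_j(z)}.
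\end{equation}
Let $\br{\cdot}$ denote integration against the product of the $\sigma_j$ over the free coordinates.
A superscript $j,z$ means that coordinate $j$ is fixed to $z$.
We abort unless, for all $j$ and $z$,
\begin{gather}
\big|\|\sigma_j\|-1\big|\le\frac{Q_1}{\sqrt\nu},\qquad
\big|\br{g^{j,z}}-g_j(z)\big|\le\frac{Q_1}{\sqrt\nu},\qquad
\br{\one_{\mathrm{bad}}^{j,z}}\le4\varepsilon+\frac{Q_1}{\sqrt\nu},\label{eq:inv1}\\
|\Xi|\le\frac{Q_2}\nu,\qquad\text{where }\ \Xi=\br g-\sum_{j=0}^r\int g_j\,d\sigma_j+r.\label{eq:inv2}
\end{gather}
Here $Q_1,Q_2=\poly$ are chosen in Step 3, independently of $N_0$.
For the measures \eqref{eq:sigma} we have $\Xi=\br g-1$.

We want the removed tuple to have exactly uniform marginals.
We draw it from $g(1+h)\bigotimes_j\sigma_j$, where $h(y)=\sum_jh_j(y_j)$ is additive.
This has uniform marginals precisely when, for every additive $h'$,
\begin{equation}\label{eq:linear}
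\br{ghh'}=\sum_j\int h_j'(z)\big(g_j(z)-\br{g^{j,z}}\big)\,d\sigma_j(z).
\end{equation}
Let $\bar\E$ be expectation under the normalized product of the $\sigma_j$.
Center $h'_1,\dots,h'_r$, so that $\bar\E h'^2=\sum_j\bar\E h_j'^2$.
For large $N_0$, \eqref{eq:inv1} and Cauchy--Schwarz give
\[
\bar\E[\one_{\mathrm{bad}}h'^2]\le5\varepsilon(\ell+1)\sum_j\bar\E h_j'^2\le\tfrac12\bar\E h'^2,
\qquad\text{and hence}\qquad
\br{gh'^2}\ge\frac1{4L}\sum_j\bar\E h_j'^2.
\]
So \eqref{eq:linear} has a solution with $\sum_j\bar\E h_j^2\le\poly/\nu$.
Taking $h'$ to be the indicator of $y_j=z$ gives
\[
h_j(z)\br{g^{j,z}}+\sum_{i\ne j}\br{g^{j,z}h_i}=g_j(z)-\br{g^{j,z}}.
\]
It follows that $|h|\le\poly/\sqrt\nu$ everywhere.
For large $N_0$ this is at most $1/2$, so the draw is well defined.
Taking $h'=1$ gives $\br{gh}=-\Xi$.
The mean of $h$ at the drawn tuple is therefore $\br{gh}+\br{gh^2}\le\poly/\nu$.

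\emph{Step 3: aborting is unlikely.}
Fix a block treated in Step 2.
Extend $\sigma_j$ back through Step 1 by revealing the choices one at a time.
During that stage, let $\nu=\lfloor N_t\rfloor$, and let $\sigma_j$ be the conditional expectation of \eqref{eq:sigma}, with $N_t$ in place of $n_j$ for $j\ge1$.
Then $\sigma_j$ starts at $\rho_j$, and $\Xi$ starts at $0$.
Stop at the first failure of \eqref{eq:inv1} or \eqref{eq:inv2} in either stage.

The measures are martingales in Step 1 by definition, and in Step 2 because the marginals are uniform.
Between the stages they are rescaled by $1\pm\poly/\nu$, which changes every tracked quantity by at most $\poly/\nu$.
Each increment has size $\iota=\sum_j\|\sigma_j^{\mathrm{new}}-\sigma_j\|\le\poly/\nu$.
Moreover, by the time the clock reads $\nu$, the sum of the $\iota^2$ and the sum of their conditional expectations are both at most $\poly/\nu$.
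In Step 2 this follows by summing over clock values.
In Step 1, a stub that picks this block with probability $\alpha_u$ has
\[
\iota\le\frac{2L}{N_t}\big(\alpha_u+\one[u\text{ picks the block}]\big).
\]
Here $\sum_u\alpha_u=rN_t$, and at most $4LN_t$ stubs have picked slot $j$ while $\|\sigma_j\|\le2$.
There are also at most $N_t$ tokens, which proves the claim.

The quantities in \eqref{eq:inv1} are multilinear in the $\sigma_j$, with coefficients at most $2L$, and $\|\sigma_j\|\le1+1/\ell$.
Each therefore changes by a martingale difference of size $O(L\iota)$, plus a remainder $O(L\iota^2)$.
The remainders total at most $\poly/\nu$.
Freedman's inequality \cite{Freedman} states that a martingale with increments at most $c$ and total conditional variance at most $v$ ever deviates by $a$ with probability at most $2\exp(-a^2/(2v+2ca/3))$.
There are at most $e^{\poly}$ choices of block, quantity, and clock value.
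So some $Q_1=\poly$ makes a failure of \eqref{eq:inv1} have probability at most $e^{-Q}/6$.

The derivative of $\Xi$ with respect to $\sigma_j(z)$ is $\br{g^{j,z}}-g_j(z)$, which has absolute value at most $Q_1/\sqrt\nu$.
The martingale part of $\Xi$ thus has increments at most $\poly/\nu^{3/2}$ and variance at most $\poly/\nu^2$.
Its remainders again total at most $\poly/\nu$.
So some $Q_2=\poly$ makes a failure of \eqref{eq:inv2} have probability at most $e^{-Q}/6$.

Finally, $\sum_\nu1/\nu\le\ell$.
The same inequality shows that the values of $h$ at all drawn tuples sum to at most $\poly$, except with probability $e^{-Q}/6$.
Call a run \emph{successful} if it finishes and this bound holds.
A run is successful with probability at least $e^{-Q}/2$.

\emph{Step 4: counting.}
The output $M$ consists of the tokens with $r=0$, the chosen tuples with $r=1$, and the tuples drawn in Step 2.
In a successful run it uses no stub twice, and its projection $x$ satisfies $\|Ax-b\|\le\poly$.

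We bound the probability of a successful run with a given output $M$.
For a tuple $y$ drawn in Step 2, multiply the probabilities of its pattern, of its stubs' slots, and of the draw.
The result is
\[
g_0\rho_0(y_0)\cdot\prod_{j=1}^rN_t\,g_j\rho_j(y_j)\cdot\frac{g(y)(1+h(y))}{\prod_{j=0}^rn_jg_j(y_j)}
=p(y)\,\frac{N_t^{r-1}(1+h(y))}{\prod_{j=0}^rn_j}.
\]
The factors $1+h$ multiply to at most $e^{\poly}$.
Suppose that the block has $k$ draws.
Summing over token numbers cancels the factors $n_0$, and summing over orders gives $k!$.
For each $j\ge1$, the factors $n_j$ multiply to at least $k!$.
Choices of unused stubs and tokens sum to at most one.
So, besides $\prod p(y)$, the block contributes at most $(N_t^k/k!)^{r-1}\le e^{(r-1)N_t}$.

Other blocks with $r\geq1$ contribute at most $1\le e^{(r-1)N_t}$.
A block with $r=0$ has a multinomial output, and contributes $\lfloor N_t\rfloor!/N_t^{\lfloor N_t\rfloor}\le e^{-N_t+\poly}$.
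Altogether,
\[
\PP(\text{success with output }M)\le e^{\sum_t(r_t-1)N_t+\poly}\prod_y\frac{p(y)^{M_y}}{M_y!}=e^{N+\poly}\,\PP(\tilde X=M).
\]
Thus $\tilde X$ equals a successful output with probability at least $e^{-N-\poly}$.
Given its projection, the chance that no stub is used twice is at most $m^{\poly}$ times \eqref{eq:stubs}, since only $\poly$ stubs are left over.
We conclude that
\[
\PP(\|AX-b\|\le\poly)\ge e^{-\poly}\,\Pi_b.
\]

\emph{Step 5: repair.}
Lemma~\ref{lm:repair} maps each $x$ in this event to some $x^*\in\Omega_b$ at distance at most $\poly$.
The cells that it adds are usable.
By \eqref{eq:pmin} and $p_e,x^*_e\le m$, we have $\PP(X=x)\le e^{\poly}\PP(X=x^*)$.
Each $x^*$ has at most $e^{\poly}$ preimages.
This proves the lower bound in \eqref{eq:goal}, and with it Theorem~\ref{thm:llt}. \qed

\section{Mixing}\label{sec:mixing}

We now take $L=2L_0$, so that $\poly$ means $\ell^{O(1)}$.
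For an integer $R$ and a function $f$ on $\Omega_b$, put
\[
\Theta f(x)=\sum_{x'\in\Omega_b,\ \|x-x'\|\le2R}(f(x)-f(x'))^2.
\]

\subsection{Fixed Weights}
Theorem~\ref{thm:llt} bounds the covariance of the multiplicities.
We convert this bound into a Poincar\'e inequality by the local-to-global argument of spectral independence \cite{AL,ALO}.

\begin{prop}\label{prop:weighted}
There is $R=\poly$ such that, for all feasible $b$ and $(L,\varepsilon)$-regular $\xi$, the law $\pi_{b,\xi}$ satisfies $\Var f\le e^{\poly}\,\E\,\Theta f$ for every $f$.
\end{prop}

\begin{proof}
Let $p,\theta$ be as in Section~\ref{sec:llt}, and let $z\in[-1,1]^\CC$.
Every $p'\ge0$ with $Ap'=b$ satisfies
\[
\sum_ep'_e\Big(1+\log\frac{\xi_ee^{z_e}}{p'_e}\Big)\le\sum_ep_ee^{z_e}-\theta\cdot b=\Psi_b(\xi)+\sum_ep_e(e^{z_e}-1).
\]
Applying Theorem~\ref{thm:llt} to $\xi$ and $\xi e^z$ gives, for some $Q=\poly$ with $Q\ge1$,
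\begin{equation}\label{eq:mgf}
\log\E e^{z\cdot x}\le\sum_ep_e(e^{z_e}-1)+Q.
\end{equation}
Write $\bar x=\E x$, and $x(B)=\sum_{e\in B}x_e$.
By \eqref{eq:usable} and $e^{-L}\le\xi\le e^L$, each nonzero $\bar x_e$ is at least $e^{-\poly}$.

We claim that $\Var(z\cdot x)\le\poly\cdot\bar x(B)$ whenever $|z|\le\one_B$.
We may assume $\bar x(B)>0$.
Apply \eqref{eq:mgf} to $\pm tz$, with $t=\min(1,\sqrt{Q/p(B)})$.
This gives $\E e^{\pm tz\cdot(x-p)}\le e^{2Q}$, so $\Var(z\cdot x)=O(Q^2+Qp(B))$.
Applying \eqref{eq:mgf} to $-\one_B$ and using Jensen's inequality gives $p(B)\le2(Q+\bar x(B))$.
The claim follows if $\bar x(B)\ge1$.
Otherwise $\E e^{x(B)}\le e^{\poly}$, and for a large enough $Y=\poly$,
\[
\E\,x(B)^2\le Y\bar x(B)+\E[x(B)^2;\,x(B)>Y]\le(Y+1)\bar x(B).
\]
This proves the claim.

Now let $z$ be supported on usable cells, with $\sum_e\bar x_ez_e^2=1$.
Its entries of size at most $1/m$ contribute at most $1$ to $|z\cdot x|$.
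The others have size at most $e^{\poly}$, and so fall into $\poly$ dyadic ranges.
Applying the claim to each range gives $\Var(z\cdot x)\le\Lambda$, for some $\Lambda=\poly$ independent of $b$ and $\xi$.
By duality,
\[
\sum_{e\text{ usable}}\frac{\Cov(f,x_e)^2}{\bar x_e}\le\Lambda\Var f.
\]

Biasing $\pi_{b,\xi}$ by $x_e$ gives $\pi_{b-a_e,\xi}$ with one copy of $e$ added.
Let $\Var_e$ denote variance under this law.
The biased laws average to $\pi_{b,\xi}$ with weights $\bar x_e/|b|$, so
\[
\Var f\le\sum_e\frac{\bar x_e}{|b|}\Var_ef+\frac\Lambda{|b|}\Var f.
\]
Take $R=\lceil2\Lambda\rceil$.
If $|b|\le R$, any two states are within distance $2R$, and $\Var f\le\E\,\Theta f$.
Restricting $f$ to a subset can only decrease $\Theta f$.
Induction on $|b|$ now proves the proposition, with constant $\prod_{i=R+1}^m(1-\Lambda/i)^{-1}\le m^{2\Lambda}$.
\end{proof}

\subsection{Transporting the Weights}
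The regular vectors need not form a convex set.
Optimal transport lets us work with segments between them instead.
We use the following consequence of McCann's theory \cite{McCann}.
If compactly supported probability densities $\varphi_0,\varphi_1$ are bounded above by a log-concave function $\psi$, then they have a coupling $(\xi^0,\xi^1)$ such that $(1-t)\xi^0+t\xi^1$ has density at most $\psi$, for every $t\in[0,1]$.
Indeed, under the optimal quadratic coupling, the Jacobian equation and the concavity of $\log\det$ bound the interpolated density by $\varphi_0(\xi^0)^{1-t}\varphi_1(\xi^1)^t$.

\begin{prop}\label{prop:local}
Let $b$ be feasible, let $e$ be usable, and let $x$ be uniform on $\Omega_b$. Then
\[
\big(\E[f\mid x_e\ge1]-\E f\big)^2\le e^{\poly}\,\E\,\Theta f+e^{-\ell^3}\Var f.
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:typical}, there is a compact set $\cK$ of $(L_0,\varepsilon/2)$-regular vectors with $\PP(\xi\notin\cK)\le2e^{-\ell^9}$.
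Let $\cK'$ be the union of the segments between its points.
Every vector in $\cK'$ is $(L,\varepsilon)$-regular, so Proposition~\ref{prop:weighted} gives
\begin{equation}\label{eq:cond}
\E[\Var(f\mid\xi);\ \xi\in\cK']\le e^{\poly}\,\E\,\Theta f.
\end{equation}

Let $U$ be the event $x_e\ge1$, and recall that $\PP(U)\ge e^{-\ell^8}$.
By Cauchy--Schwarz, conditioning further on $\xi\in\cK$ changes each of $\E f$ and $\E[f\mid U]$ by an amount whose square is at most $4e^{2\ell^8-\ell^9}\Var f$.
It remains to compare the two conditioned means.

Let $\varphi_0$ be the density of $\xi$ given $\xi\in\cK$, and $\varphi_1$ its density given both this event and $U$.
Put $F(\xi)=\E[f\mid\xi]$.
Then $\E[f\mid\xi\in\cK]=\int F\varphi_0$, and
\[
\E[f\mid U,\,\xi\in\cK]-\int F\varphi_1=\frac{\E[\Cov(f,\one_U\mid\xi);\ \xi\in\cK]}{\PP(U,\,\xi\in\cK)}.
\]
By \eqref{eq:cond}, the square of the right side is at most $e^{\poly}\E\,\Theta f$.

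By Theorem~\ref{thm:llt}, the density $\varphi$ in \eqref{eq:joint} is within a factor $e^{\poly}$, on $\cK'$, of the log-concave function
\[
\psi(\xi)=\Pi_b\,e^{\Psi_b(\xi)-\sum_e\xi_e}/|\Omega_b|.
\]
In particular $\varphi_0,\varphi_1\le e^{\poly}\psi$.
The interpolating densities $\varphi_t$ are supported in $\cK'$, and so satisfy $\varphi_t\le e^{\poly}\varphi$.
Also $\partial F/\partial\xi_{e'}=\Cov(f,x_{e'}\mid\xi)/\xi_{e'}$, so $\|\nabla F\|_2^2\le e^{\poly}\Var(f\mid\xi)$ on $\cK'$.
The diameter of $\cK$ is at most $e^{\poly}$.
Integrating along the segments and using \eqref{eq:cond} gives
\[
\Big(\int F\varphi_1-\int F\varphi_0\Big)^2\le e^{\poly}\int_0^1\!\!\int\|\nabla F\|_2^2\,\varphi_t\,d\xi\,dt\le e^{\poly}\,\E\,\Theta f.\qedhere
\]
\end{proof}

\subsection{Removing Atypical States}
Proposition~\ref{prop:local} has an error term, because it ignores irregular weights.
Since it holds for every feasible $b$, a self-reduction removes the error.

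\begin{prop}\label{prop:lattice}
For every feasible $b$, we have $V_{\Omega_b}(f)\le e^{\poly}\sum_{x\in\Omega_b}\Theta f(x)$.
\end{prop}

\begin{proof}
Write $V=V_{\Omega_b}(f)$ and $E=\sum_x\Theta f(x)$.
Let $\Omega(e,j)=\{x\in\Omega_b:x_e\ge j\}$, which is a translate of $\Omega_{b-ja_e}$.
Each $x$ lies in exactly $|b|$ of these sets with $j\ge1$.
Summing over the nonempty ones,
\begin{equation}\label{eq:peel}
|b|\,V=\sum_{e,\,j\ge1}V_{\Omega(e,j)}(f)+\sum_{e,\,j\ge1}|\Omega(e,j)|\,\big(f_{\Omega(e,j)}-f_{\Omega_b}\big)^2.
\end{equation}
For $0\le i<j$, apply Proposition~\ref{prop:local} within $\Omega(e,i)$.
Since $V_{\Omega(e,i)}(f)\le V$, it gives
\[
|\Omega(e,j)|\,\big(f_{\Omega(e,i+1)}-f_{\Omega(e,i)}\big)^2\le e^{\poly}E+e^{-\ell^3}V.
\]
By telescoping, the last sum in \eqref{eq:peel} is at most $e^{\ell^2}m^3$ times this bound, and so at most $e^{\poly}E+V/(2m)$.

Let $\gamma_i$ be the best constant in the proposition over all feasible $b$ with $|b|\le i$, so that $\gamma_0=0$.
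The first sum in \eqref{eq:peel} is at most $\gamma_{|b|-1}|b|E$.
Hence $\gamma_i\le(\gamma_{i-1}+e^{\poly})/(1-\frac1{2m})$, which gives $\gamma_m\le2me^{\poly}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:end}
We return to the full space $\HH$.

\begin{lm}\label{lm:drain}
Let $\HH_0\subseteq\HH$.
Suppose that each $H\notin\HH_0$ selects a fiber containing it, and that each fiber is selected by at most a fraction $1/(4m^2)$ of its members.
Then $\HH_0\neq\emptyset$ and $V_\HH(f)\le2V_{\HH_0}(f)+4\DD(f)$.
\end{lm}

\begin{proof}
If $H$ selects $F$, then $f(H)^2\le2f_F^2+2(f(H)-f_F)^2$.
Each hypergraph lies in at most $m^2$ fibers, so summing gives $\sum_{\HH\setminus\HH_0}f^2\le\frac12\sum_\HH f^2+2\DD(f)$.
Taking $f=1$ shows that $\HH_0\ne\emptyset$.
Now apply the inequality to $f-f_{\HH_0}$.
\end{proof}

It suffices to find such an $\HH_0$ with $V_{\HH_0}(f)\le e^{\poly}\DD(f)$.
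The mean number of holes per edge, $\bar h=\frac1m\sum_{v\in G}(m-d_v)$, is the same for all $H\in\HH$.

\emph{Case 1: $\bar h>J/4$.}
Let $\HH_0$ be the set of hypergraphs without parallel edges.
Suppose that $\Delta$ is repeated in $H$.
The mean of $|\Delta\setminus\Gamma|$ over the edges $\Gamma$ of $H$ is $\frac1m\sum_{v\in\Delta}(m-d_v)$, which is at least $\bar h$ by the choice of $G$.
So some $\Gamma$ has $|\Delta\setminus\Gamma|>J/4$ and $|\Gamma\setminus\Delta|>J/4-w$.
Let $H$ select the fiber that frees one copy each of $\Delta$ and $\Gamma$.
This fiber has at least $2^{J/4-w-1}\ge4m^3$ members.
A member that selects it has a free edge equal to a fixed edge, and at most $m$ members have this property.
So Lemma~\ref{lm:drain} applies.

Fu, Qin, and Wang \cite[Lemma 4.1 and Theorem 5.1]{FQW} prove that, on $m\times n$ binary matrices with any feasible margins, uniformly resampling a random pair of rows has spectral gap at least $\binom m2^{-1}$.
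Regard the rows as edges.
The number of matrices representing $H$ is proportional to $u(H)=1/\prod_\Delta m_\Delta!$.
Their result therefore gives a constant $c$ such that
\[
\sum_Hu(H)(f(H)-c)^2\le\sum_Hu(H)\sum_{F\ni H}m_\Delta m_\Gamma\,(f(H)-f_F)^2,
\]
where $\Delta,\Gamma$ are the free edges of $H$ in $F$.
Terms with $\Delta=\Gamma$ vanish, and otherwise $u(H)m_\Delta m_\Gamma\le1$.
Since $u=1$ on $\HH_0$, we obtain $V_{\HH_0}(f)\le\DD(f)$.

\emph{Case 2: $\bar h\le J/4$.}
Let $\HH_0$ be the set of hypergraphs whose edges are all admissible.
It has the form $\Omega_b$.
Any other $H$ has an edge $\Delta$ with $h>J$ holes and an edge $\Gamma$ with $h'\le J/4$ holes.
Let $H$ select the fiber that frees these two edges.
The number $s=|G\cap(\Delta\triangle\Gamma)|$ depends only on the fiber, and $h-h'\le s\le h+h'$.
Thus $s\ge3J/4$ and $h-h'\ge3s/5$.

In a random reshuffle, the number of these $s$ nodes given to the first edge is hypergeometric, with mean within $w/2$ of $s/2$.
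For a member that selects the fiber, this number is at least $3s/10$ from $s/2$, and so at least $s/4$ from its mean.
By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, such members form a fraction at most $2e^{-s/8}\le1/(4m^2)$.
So Lemma~\ref{lm:drain} applies again.

By Proposition~\ref{prop:lattice}, it remains to show that $\sum_x\Theta f(x)\le e^{\poly}\DD(f)$.
Let $x,x'\in\Omega_b$ with $\|x-x'\|\le2R$.
Canceling common edges leaves two hypergraphs with the same degrees and dimensions, each with at most $R$ edges.
All but at most $R\ell$ nodes lie in all or none of these edges.
So there are at most $2^{R^2\ell}$ hypergraphs with those degrees and dimensions.
They are connected by reshuffles, by Ryser's interchange theorem \cite{Ryser}.
Hence $x$ and $x'$ are joined in $\HH$ by a path of length at most $e^{\poly}$ that leaves their common edges untouched.

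A step within a fiber $F$ changes $f$ by an amount whose square is at most $2V_F(f)$.
If the path uses $F$, then each of $x,x'$ arises from the fixed edges of $F$ by deleting at most $R$ edges and adding at most $R$ admissible ones.
So each fiber is used by at most $e^{\poly}$ pairs.
Cauchy--Schwarz along the paths gives the required comparison.

In both cases $V_\HH(f)\le\exp(\ell^{O(1)})\,\DD(f)$.
Since $\ell=O(w+\log2mn)$, the theorem follows. \qed

\section{Discussion}\label{sec:discussion}

For uniform and near-uniform hypergraphs, no degree sequence creates an exponential bottleneck for the vertex-labeled chain.
Sampling takes quasi-polynomial time even though, with parallel edges forbidden, it is NP-hard to find a single realization.
The constant $C$ produced by our proof is large, and the theorem should not be read as a practical burn-in rule.

Two questions stand out.
The first is whether the mixing time is polynomial for all degree sequences.
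Our bound loses polylogarithmic factors in the exponent both in Theorem~\ref{thm:llt} and in the covariance bound $\Lambda$, and both would need to be sharpened.
The second is whether the dependence on $w$ can be removed.
With widely varying dimensions, edges may be repeated near many different reference sets, and a single set $G$ no longer describes them all.

\appendix
\section{A Small-Ball Estimate}

\begin{lm}\label{lm:ball}
Let $Y_1,\dots,Y_N$ be independent centered random vectors in $\mathbb R^q$ with $\|Y_i\|_2\le1$.
With probability at least $\exp(-O(q\log(N+2)))$, their sum has Euclidean norm $O(q^2\log(N+2))$.
\end{lm}

\begin{proof}
For a set $I$ of indices, let $\Sigma_I=\sum_{i\in I}\Cov(Y_i)$ and $B_I=\Sigma_I+\lambda\,\mathrm{Id}$, where $\lambda=16q^2$.
We halve $I$ by a standard rounding argument.
An extreme point of
\[
\Big\{t\in[0,1]^I:\sum_it_i\Cov(Y_i)=\Sigma_I/2\Big\}
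\]
has at most $q^2$ fractional coordinates.
Let $I''=\{i:t_i=1\}$ and $I'=I\setminus I''$.
Then $\Sigma_{I''}\preceq\Sigma_I/2$, and $B_{I'},B_{I''}\succeq B_I/2$.

Suppose that $y^\top B_I^{-1}y\le8q$, and put $\theta=-B_{I'}^{-1}y$.
Then $\theta^\top B_{I'}\theta\le16q$, so $\|\theta\|_2\le1$.
Tilt the variables indexed by $I'$ with the density $\prod_{i\in I'}(1+\theta\cdot Y_i)$, whose second moment is at most $e^{16q}$.
Under the tilted law,
\[
y'=y+\sum_{i\in I'}Y_i+\lambda\theta
\]
has mean zero and covariance at most $2\Sigma_{I'}\preceq4B_{I''}$.
So $y'^\top B_{I''}^{-1}y'\le8q$ with tilted probability at least $1/2$.
By Cauchy--Schwarz, this event has probability at least $e^{-16q}/4$ under the original law.

Start with $y=0$ and all indices, and repeat with $(y',I'')$ in place of $(y,I)$.
After $O(\log(N+2))$ rounds, $\Sigma_I\preceq\mathrm{Id}$.
Then $\|y\|_2=O(q^{3/2})$, and the remaining vectors have a sum of norm at most $\sqrt{2q}$ with probability at least $1/2$.
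Each round added a shift $\lambda\theta$ of norm at most $\lambda$, and the lemma follows.
\end{proof}

\end{document}
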